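# How closely can a feasible statistic reproduce the kernel density estimator based on the true regression errors?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a nonparametric regression with $d$ covariates and errors independent of them, the kernel density estimator computed from the true errors is unfeasible. We ask how well an arbitrary statistic can reproduce its value at a point. For a bandwidth $b$, the difference is measured in units of $(nb)^{-1/2}$ and truncated at one. We work over Hölder classes in which the design density is bounded below and as smooth as the regression function, and the error density has smoothness at least two. For smooth kernels, we find the exact order of the minimax difference in every dimension and for every $b\asymp n^{-\tau}$, $0<\tau<1$. When all three functions have smoothness two, it tends to zero at $\tau=1/5$ exactly when $d\le5$, and at some $\tau$ exactly when $d\le10$.

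## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model
$$Y=m(X)+\varepsilon .$$
The covariate $X$ has dimension $d$ and density $g$. The error $\varepsilon$ is centered, independent of $X$, and has density $f$. If the errors were observed, $f$ could be estimated at a point $e$ by
$$\widetilde f=\frac1{N_0b}\sum_{i=1}^n\mathbf 1(X_i\in\mathcal X_0)\,K\Big(\frac{\varepsilon_i-e}{b}\Big),\qquad N_0=\sum_{i=1}^n\mathbf 1(X_i\in\mathcal X_0),$$
where $\mathcal X_0$ is a fixed trimming set and $0/0=0$. Inference based on residuals is commonly justified by showing that a feasible estimator differs from $\widetilde f$ by less than its standard deviation, which has order $(nb)^{-1/2}$.

Akritas and Van Keilegom (2001) describe the effect of estimated residuals on the empirical distribution function, and Cheng (2005) proves asymptotic normality of a residual density estimator. Efromovich (2005) and Plancade (2009) give risk bounds for adaptive estimators of $f$. Györfi and Walk (2013) show that estimating $m$ does not affect the rate for a twice differentiable $f$ when $d\le3$. The closest work is that of Samb (2010, 2011), who studies the difference itself. For twice differentiable $m$, $g$ and $f$, and Nadaraya–Watson residuals with an optimized, undersmoothing bandwidth, the bound obtained there has order
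$$n^{-1/2}+(n^2b^3)^{-2/(d+4)}+(n^3b^7)^{-1/(d+2)},\tag{1.1}$$
under restrictions on the bandwidths. At $b\asymp n^{-1/5}$, this is $o((nb)^{-1/2})$ only for $d=1$. We know of no lower bound on the difference that covers all statistics.

This paper determines how far (1.1) can be improved, uniformly over a Hölder class, in the range where the difference is below $(nb)^{-1/2}$. For smoothness two, a smooth kernel and $b\asymp n^{-\tau}$, the answer is
$$n^{-1/2}+\frac{n^{-2/(d+4)}}{\sqrt{nb^3}}+\sup_{k\ge2}\ b^{2-k}\,n^{-2k^2/((d+4)k-d)} .\tag{1.2}$$
The second term appears because a statistic close to $\widetilde f$ can be converted into an accurate estimator of the whole function $m$ on $\mathcal X_0$. The $k$th term of the supremum is the cost of learning the $k$th moment of the first-step error $m-\widehat m$. These terms matter from dimension nine on.

The conversion is a finite-sample relative of the theorem of Klaassen (1987), by which the influence function of an asymptotically linear estimator is itself estimable. The moment rates are the $k$th powers of those found for even $L_k$ norms by Lepski, Nemirovski and Spokoiny (1999), whose moment-matching priors we also use. Multiscale truncation for polynomial functionals goes back to Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Hiding a random regression function in the error variance is the device of Wang et al. (2008) and Shen et al. (2020).

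Section 2 defines the criterion and our statistic. Sections 3 and 4 give the assumptions and results, and Section 5 concludes. The theorems are proved in Section 6 and the lemmas in an appendix.

## 2 A feasible counterpart of the unfeasible estimator

For a random variable $U$, put
$$\|U\|_*=\big(\mathbb E\min\{1,nb\,U^2\}\big)^{1/2}.$$
This functional satisfies the triangle inequality. With $\mathcal P$ the class of laws defined in Section 3, we study
$$\mathcal D_n(b)=\inf_T\ \sup_{P\in\mathcal P}\|T-\widetilde f\|_*,$$
where $T$ ranges over all statistics of $Z_1,\dots,Z_n$. Thus $\mathcal D_n(b)\to0$ if and only if some statistic satisfies $\sqrt{nb}\,(T-\widetilde f)\to0$ in probability, uniformly over $\mathcal P$.

To build our statistic, keep the observations with $X_i\in\mathcal X_0$ and split them into two halves. On the training half, compute the estimator $\widehat m$ of Lemma 6.4 below, and let $\Delta=m-\widehat m$. On the evaluation half, the residuals are
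$$\widehat\varepsilon_i=Y_i-\widehat m(X_i)=\varepsilon_i+\Delta(X_i).$$
Their law is the convolution of $f$ with the law of $\Delta(X)$, and we undo this convolution up to a fixed order $J$.

Let $\mu_k$ be the $k$th moment of $\Delta(X)$, given $\widehat m$ and $X\in\mathcal X_0$. Define polynomials $c_k$ by the formal identity
$$\Big(\sum_{k\ge0}c_k(\mu)z^k\Big)\Big(\sum_{k\ge0}\frac{\mu_kz^k}{k!}\Big)=1 .\tag{2.1}$$
Compute the estimators $\widehat\mu_k$ of Lemma 6.5 on the training half, and let $\overline\mu_k$ be the point of $[-b^k,b^k]$ nearest to $\widehat\mu_k$. Set
$$\psi(y)=\frac1bK\Big(\frac{y-e}b\Big),\qquad \widehat\psi=\sum_{k=0}^Jc_k(\overline\mu)\,\psi^{(k)} .$$
Evaluate $\widehat\psi(\widehat\varepsilon_i)$ on the evaluation half, and then exchange the two halves. The statistic $T_J$ is the average of the $N_0$ values obtained.

## 3 Assumptions

For $t>0$, the Hölder norm $\|\cdot\|_{C^t}$ controls the derivatives of order at most $p=\lceil t\rceil-1$ and the $(t-p)$-Hölder seminorms of those of order $p$. Fix $e\in\mathbb R$, $s>0$, $\beta\ge2$, and a constant $L\ge1$ that is large enough in terms of $\beta$.

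**(A₁)** *The support of $X$ is $\mathcal X=[0,1]^d$. The set $\mathcal X_0\subseteq\mathcal X$ is a cube with nonempty interior and sides parallel to the axes.*

**(A₂)** *On $\mathcal X$, we have $g\ge1/L$, $\|g\|_{C^s}\le L$ and $\|m\|_{C^s}\le L$.*

**(A₃)** *The error is independent of $X$, with $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2\le L$ and $\|f\|_{C^\beta(\mathbb R)}\le L$.*

**(A₄)** *The kernel $K$ is continuously differentiable, vanishes outside $[-1,1]$, and has integral one.*

**(A₅)** *The bandwidth satisfies $b\to0$ and $nb\to\infty$.*

The class $\mathcal P$ consists of the laws satisfying (A₁)–(A₃). The functions $m$, $g$ and $f$ are all unknown. The smoothness considered by Samb (2010) is $s=\beta=2$. Our minimax lower bounds use only the uniform design and infinitely differentiable error densities with Gaussian tails, so that paper's stronger moment and tail conditions do not remove them.

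The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $P$. Asymptotic bounds are stated for $n$ large enough.

## 4 Main results

### 4.1 From the unfeasible estimator to the regression function

The first result holds law by law and requires no smoothness of $m$, $g$ or $f$.

**Theorem 4.1.** *Assume (A₄), $n\ge2$ and $1/n\le b\le1$. From any statistic $T$ of $n$ observations, one can construct an estimator $\check m$ based on $2n$ observations with the following property. Let $X$ have any law $P_X$, let $m$ be measurable with $|m|\le L$, and let $\varepsilon$ be independent of $X$, with $f\le L$ and $f_*=\inf_{|y-e|\le2L+4}f(y)>0$. Then*
$$\mathbb E\int_{\mathcal X_0}\min\Big\{1,\frac{(\check m-m)^2}{b^2}\Big\}\,dP_X\ \le\ \frac C{f_*}\,\|T-\widetilde f\|_*^2+\exp(-nb),$$
*where $C$ depends only on $K$ and $L$.*

Under (A₅), asymptotic equivalence with $\widetilde f$ at a single point therefore requires that $m$ be estimable with error $o(b)$ in probability on $\mathcal X_0$. This applies equally to additive, sparse or other structured models.

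### 4.2 The minimax order of the difference

Define
$$r=n^{-s/(2s+d)},\qquad h_k=n^{-k/(2sk+(k-1)d)},\qquad \rho_k=h_k^{sk},\qquad \Lambda_k=\sqrt{nb}\ \rho_k\,b^{-(k-\beta)_+}.$$
Then $\rho_1=n^{-1/2}$, $\Lambda_1=\sqrt b$ and $\rho_k\le r^k$. The sequence $\rho_k$ decreases for $k\ge2$, and
$$n^kh_k^{(k-1)d}\rho_k^2=1.\tag{4.1}$$

**Theorem 4.2.** *Assume (A₁)–(A₅) and fix an integer $J\ge1$. Then*
$$\mathcal D_n(b)\ge c\,\min\Big\{1,\ \frac rb+\sum_{k=1}^J\Lambda_k\Big\}.\tag{4.2}$$
*If $K$ is $J$ times continuously differentiable, then*
$$\sup_{P\in\mathcal P}\|T_J-\widetilde f\|_*\le C\Big(\frac rb+\sum_{k=1}^J\Lambda_k+\sqrt{nb}\ r^{J+1}b^{-(J+1-\beta)_+}\Big).\tag{4.3}$$

In the following cases the two bounds agree, with no logarithmic loss.

**Theorem 4.3.** *Assume (A₁)–(A₅).*

1. *If $K\in C^\infty$ and $b\asymp n^{-\tau}$ with $0<\tau<1$, then*
$$\mathcal D_n(b)\asymp\min\Big\{1,\ \frac rb+\sup_{k\ge1}\Lambda_k\Big\}.$$
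2. *We have $\mathcal D_n(b)\asymp\min\{1,\sqrt b+r/b\}$ in each of these cases: (a) $nb^5=O(1)$; (b) $d\le3s$ and $K$ is three times continuously differentiable; (c) $d\le4s$ and the conditions of part 1 hold.*

For $s=\beta=2$ and $b\asymp n^{-1/5}$, case (a) gives the following orders.

| $d$ | $1,2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|
| $\mathcal D_n(b)$ | $n^{-1/10}$ | $n^{-3/35}$ | $n^{-1/20}$ | $n^{-1/45}$ | $1$ |

At this bandwidth, the order (1.1) is therefore the minimax one for $d=1$ and can be improved by a power of $n$ for $2\le d\le5$. For $d\ge6$, no statistic is uniformly equivalent to $\widetilde f$. These orders are attained by $T_1$, which does not undersmooth. It estimates $m$ at the usual optimal scale and corrects only for the mean residual.

### 4.3 Bandwidths that allow asymptotic equivalence

Wider bandwidths restore equivalence in a few more dimensions.

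**Theorem 4.4.** *Assume (A₁)–(A₄), $\beta=2$, $K\in C^\infty$ and $b\asymp n^{-\tau}$ with $0<\tau<1$. There is a $\tau$ for which $\mathcal D_n(b)\to0$ if and only if*
$$\frac ds<\frac{3(1+\sqrt{33})}4=5.058\ldots$$
*For $s=2$, the values of $\tau$ with this property are exactly the following.*

| $d\le8$ | $d=9$ | $d=10$ | $d\ge11$ |
|---|---|---|---|
| $0<\tau<\frac2{d+4}$ | $\frac1{17}<\tau<\frac{275}{1791}$ | $\frac19<\tau<\frac18$ | *none* |

The endpoints $1/17$ and $1/9$ come from the second moment of $m-\widehat m$, and $1/8$ comes from the third. The endpoint $275/1791$, slightly below $2/13$, comes from the sixteenth.

## 5 Conclusion

Two difficulties limit the reproduction of the unfeasible estimator. The regression function must be located to within the bandwidth, and the moments of the remaining error must be estimated. For smooth kernels and power bandwidths, these account for the exact order of $\mathcal D_n(b)$ over $\mathcal P$.

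Where $\mathcal D_n(b)\asymp1$, we have not determined by how much the difference must exceed $(nb)^{-1/2}$. We have also not treated design densities rougher than $m$. Variance estimation under such designs is studied by Aronow and Lopatto (2026).

## 6 Proofs section

Throughout, put
$$S=\frac{N_0}n\widetilde f=\frac1n\sum_{i=1}^n\mathbf 1(X_i\in\mathcal X_0)\psi(\varepsilon_i),\qquad F(u)=\mathbb E\psi(\varepsilon+u)=\int K(t)f(e+bt-u)\,dt.$$
For a statistic $T$, let $T'=N_0T/n$, so that $|T'-S|\le|T-\widetilde f|$.

### Intermediate lemmas

**Lemma 6.1.** *Let $W\in L^2(P^n)$ be symmetric and complex valued. Let $\overline W(z)$ be the average of $W(z,(Z_i)_{i\in I})$ over the subsets $I\subset\{1,\dots,2n\}$ of size $n-1$, and write $P\overline W=\int\overline W\,dP$. Then*
$$\mathbb E\int|\overline W-P\overline W|^2\,dP\le n^{-1}\,\mathbb E|W|^2 .$$

**Lemma 6.2.** *Let $\chi=(\exp(\mathrm i\kappa K)-1)/\kappa$. Under (A₄), there are $\kappa_0,c>0$ such that, for $0<\kappa\le\kappa_0$, $v\in\mathbb R$ and $\gamma_0,\gamma_1\in\mathbb C$,*
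$$\|\chi-\gamma_0-\gamma_1\chi(\cdot-v)\|_{L^2[-4,4]}\ge c\min\{1,|v|\}.$$

**Lemma 6.3.** *Assume (A₃), (A₄), $b\le1$, and that $K$ is $J$ times continuously differentiable. Then $\|F^{(k)}\|_\infty\le Cb^{-(k-\beta)_+}$ for $k\le J+1$. Moreover, for all $u$ and $k\le J$,*
$$\mathbb E\{\psi(\varepsilon+u)-\psi(\varepsilon)\}^2\le Cu^2b^{-3},\qquad \mathbb E\,\psi^{(k)}(\varepsilon+u)^2\le Cb^{-2k-1}.$$

In the next two lemmas, (A₁)–(A₃) hold with $\mathcal X_0=\mathcal X$. The training half is divided into a sufficiently large fixed number of blocks, each of size $\asymp n$. Let $H\asymp n^{-1/(2s+d)}$ be a negative power of two, and call the dyadic cubes of side $H$ *base cubes*.

**Lemma 6.4.** *For each integer $M$, there are estimators $\widehat m$ and $\widehat q$, polynomial of degree less than $s$ on each base cube, with the following property. The function $\xi$ equal on each base cube $Q$ to*
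$$1+r^{-1}\sup_Q\big(|\widehat m-m|+|\widehat q-1/g|\big)$$
*satisfies $\sup_x\mathbb E\,\xi(x)^M\le C$.*

**Lemma 6.5.** *Fix $J$ and take $M$ large enough in Lemma 6.4. There are estimators $\widehat\mu_k$ of $\mu_k=\int\Delta^kg$ such that $\mathbb E(\widehat\mu_k-\mu_k)^2\le C\rho_k^2$ for $1\le k\le J$.*

The proofs of these lemmas are in Appendix A.

### Proof of Theorem 4.1

Let $\kappa=\kappa_1/\sqrt{nb}$, where $\kappa_1\le\min(1,\kappa_0)$ is a small constant. Let $V$ be the average of $\exp(\mathrm i\,nb\kappa T')$ over all orderings of the $n$ observations. Observe that
$$\exp(\mathrm i\,nb\kappa S)=\prod_{j=1}^n\eta(Z_j),\qquad \eta(x,y)=\exp\Big\{\mathrm i\kappa\mathbf 1(x\in\mathcal X_0)K\Big(\frac{y-m(x)-e}b\Big)\Big\}.$$
By Jensen's inequality, $W=V-\prod_j\eta(Z_j)$ satisfies $\mathbb E|W|^2\le4\|T-\widetilde f\|_*^2$. Averaging as in Lemma 6.1 gives
$$\overline V(z)=B\,\eta(z)+\overline W(z),\tag{6.1}$$
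where $B$ is the average over $I$ of $\prod_{j\in I}\eta(Z_j)$. The function $\overline V$ is computable from the $2n$ observations.

We first bound $|B|$ from below. Let $t_j=\kappa\mathbf 1(X_j\in\mathcal X_0)K((\varepsilon_j-e)/b)$. For uniformly chosen $I$, the variance of $\sum_{j\in I}t_j$ is at most $\frac12\sum_{j\le2n}t_j^2$. Since $\cos t\ge1-t^2/2$, it follows that $|B|\ge1-\frac14\sum_jt_j^2$. The number of $j$ with $|\varepsilon_j-e|\le b$ is binomial with mean at most $4Lnb$. By Chernoff's bound, it exceeds $12Lnb$ with probability at most $\exp(-nb)$. Hence, for $\kappa_1$ small,
$$\mathbb P(|B|<1/2)\le\exp(-nb).\tag{6.2}$$

Let $\mathcal I=[e-L-4,e+L+4]$ and $\chi_u(y)=\chi((y-u-e)/b)$. Let $E_u$ be the complex span of $1$ and $\chi_u$ in $L^2(\mathcal I)$. Define $\check m(x)$ as the smallest minimizer over $[-L,L]$ of the continuous function $u\mapsto\operatorname{dist}(\overline V(x,\cdot),E_u)$.

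For $x\in\mathcal X_0$, we have $\eta(x,\cdot)=1+\kappa\chi_{m(x)}$. By (6.1), the minimal distance is therefore at most
$$\omega(x)=\|\overline W(x,\cdot)-P\overline W\|_{L^2(\mathcal I)}.$$
A second use of (6.1) gives $\kappa|B|\operatorname{dist}(\chi_{m(x)},E_{\check m(x)})\le2\omega(x)$. Substitute $y=m(x)+e+bt$ and apply Lemma 6.2. Since $\kappa^2b=\kappa_1^2/n$, we obtain
$$|B|^2\min\{1,(\check m(x)-m(x))^2/b^2\}\le Cn\,\omega(x)^2 .$$
The conditional density of $Y$ given $X$ is at least $f_*$ on $\mathcal I$. Lemma 6.1 thus yields $n\,\mathbb E\int\omega^2dP_X\le4f_*^{-1}\|T-\widetilde f\|_*^2$. Together with (6.2), this proves the theorem. ∎

### Proof of Theorem 4.2: the lower bound

Take the uniform design, and let $\varphi$ be the standard normal density. Fix $w\in C_c^\infty((0,1)^d)$ with $0\le w\le1$ and $w=1$ on $[1/4,3/4]^d$. Given a small $h$, place $\asymp h^{-d}$ disjoint cubes $Q=x_Q+h(0,1)^d$ in $\mathcal X_0$, and put
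$$m_\theta(x)=a\sum_Q\theta_Q\,w\Big(\frac{x-x_Q}h\Big),\qquad a=\alpha h^s,\quad|\theta_Q|\le1 .\tag{6.3}$$
Here and below, $\alpha\in(0,1]$ is a small constant. In particular, $m_\theta$ satisfies (A₂). For each $k$, fix $\zeta_k\in C_c^\infty(\mathbb R)$ equal to $t^k/k!$ on $[-2,2]$, with $\int\zeta_k=\int t\zeta_k=0$.

**Step 1: the term $r/b$.** Take $f=\varphi$, $h=n^{-1/(2s+d)}$, and independent $\theta_Q$ uniform on $\{0,1\}$. Changing one $\theta_Q$ changes $m_\theta$ by $a=\alpha r$ on the central part of $Q$. The Kullback–Leibler divergence between the corresponding laws of $2n$ observations is at most $nh^da^2=\alpha^2$. At every central point, any estimator therefore errs by at least $a/2$ with average probability at least $1/4$. Integrating over these points and applying Theorem 4.1 gives
$$\mathcal D_n(b)^2\ge c\min\{1,r^2/b^2\}-C\exp(-nb).$$
The last term is negligible by (A₅) when $b\le r$, and because $nb\ge\sqrt n$ when $b>r$. This proves (4.2) for $b\le r$. From now on we assume $b>r$, so that $r/b\le C\mathcal D_n(b)$.

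**Step 2: reduction to a nonrandom target.** Let
$$S^0=\frac1n\sum_i\mathbf 1(X_i\in\mathcal X_0)\psi(Y_i),\qquad \Theta=\mathbb E(S-S^0)=\int_{\mathcal X_0}\{F(0)-F(m(x))\}\,dx .$$
If $\|m\|_\infty\le r$, Lemma 6.3 gives $\operatorname{Var}(S-S^0)\le Cr^2/(nb^3)$. The statistic $\widehat\Theta=T'-S^0$ then satisfies
$$\|\widehat\Theta-\Theta\|_*\le\|T-\widetilde f\|_*+Cr/b .$$

Consider two priors on such laws in $\mathcal P$, whose mixture laws for the sample are within total variation distance $1/2$. Suppose that $\Theta$ has prior means $\vartheta_0,\vartheta_1$ and prior variances at most $\varsigma^2$, and put $\delta=|\vartheta_1-\vartheta_0|$. For at least one $j$, the event $|\widehat\Theta-\vartheta_j|\ge\delta/2$ has probability at least $1/4$ under the $j$th mixture. The triangle inequality and Step 1 give
$$\min\{1,\sqrt{nb}\,\delta\}\le C\big(\mathcal D_n(b)+\sqrt{nb}\,\varsigma\big).\tag{6.4}$$

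**Step 3: the term $\Lambda_1$.** Take $f=\varphi\pm c\,\zeta_1(\cdot-e)$, with $c$ small and the sign chosen so that $f'(e)\ne0$. Compare $m\equiv0$ with $m\equiv\alpha n^{-1/2}$. The divergence is at most $C\alpha^2$, while $\varsigma=0$ and $\delta\asymp n^{-1/2}$. Hence $\sqrt b\le C\mathcal D_n(b)$.

The remaining priors involve $O(h^{-d})$ independent coefficients, with $h\le n^{-1/(2s+d)}$. Since $F'$ is bounded, changing one coefficient changes $\Theta$ by $O(h^{s+d})$. The Efron–Stein inequality gives $\varsigma^2\le Ch^{2s+d}\le C/n$. For these priors, (6.4) therefore becomes
$$\min\{1,\sqrt{nb}\,\delta\}\le C\,\mathcal D_n(b).\tag{6.5}$$

**Step 4: the term $\Lambda_2$.** Let $h=h_2$ and $v=\alpha^2\min\{\rho_2,n^{-2/5}\}$. Fix $w_0\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}w_0(\cdot-z)^2=1$. With independent uniform signs $\theta_z$, put
$$u(x)=\sum_z\theta_zw_0(x/h-z).$$
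Then $u$ is bounded, $\mathbb Eu(x)=0$ and $\mathbb Eu(x)^2=1$. Choose $\sigma\in\{1,2\}$ with $\sigma\ne|e|$, and compare
$$m=0,\ \ \varepsilon\sim\mathcal N(0,\sigma^2)\qquad\text{with}\qquad m=\sigma\sqrt v\,u,\ \ \varepsilon\sim\mathcal N(0,\sigma^2(1-v)).$$
Since $\sqrt v\le\alpha h^s$, these laws lie in $\mathcal P$ and have $\|m\|_\infty\le r$.

Let $u'$ be an independent copy of $u$. Given $X=x$, the inner product under the first law of the two one-observation likelihood ratios is the Gaussian integral
$$\frac1{\sqrt{1-v^2}}\exp\Big\{\frac{2vuu'-v^2(u^2+u'^2)}{2(1-v^2)}\Big\}=1+vuu'+\frac{v^2}2(u^2-1)(u'^2-1)+O(v^3).$$
Hence one plus the chi-square divergence of the mixture is at most $\exp(Cnv^3)\,\mathbb E\exp(\sum_QU_Q)$, where $Q$ runs over the cells of the grid $h\mathbb Z^d$ and
$$U_Q=n\int_{Q\cap\mathcal X}\Big\{vuu'+\frac{v^2}2(u^2-1)(u'^2-1)\Big\}dx .$$

Each $U_Q$ is centered, is bounded by $Cnvh^d$, and depends only on the signs at the vertices of $Q$. The cells split into $2^d$ parity classes, and the $U_Q$ are independent within each class. Hölder's inequality and Hoeffding's lemma give
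$$\mathbb E\exp\Big(\sum_QU_Q\Big)\le\exp(Cn^2v^2h^d)\le\exp(C\alpha^4),$$
by (4.1). Since $nv^3\to0$, the total variation distance is at most $1/2$ for small $\alpha$.

Here $\vartheta_0=0$ and $\vartheta_1=-\frac12F''(0)\sigma^2v|\mathcal X_0|+O(v^{3/2})$. Moreover, $F''(0)$ tends to the second derivative at $e$ of the $\mathcal N(0,\sigma^2)$ density, which is nonzero. Thus $\delta\asymp v$.

If $d\le6s$, then $v\asymp\rho_2$, and (6.5) gives $\mathcal D_n(b)\ge c\min\{1,\Lambda_2\}$. If $d>6s$, then $v\asymp n^{-2/5}$ and $b>r>n^{-1/8}$. In that case $\sqrt{nb}\,v\to\infty$, so $\mathcal D_n(b)\ge c$ and (4.2) is proved.

**Step 5: the terms $\Lambda_k$, $k\ge3$, when $d\le6s$.** If $k\le\beta$, then $\Lambda_k\le\Lambda_2$. Suppose therefore that $k>\beta$. Put
$$h=h_k,\qquad N=nh^d,\qquad\lambda=\min\{1,1/\Lambda_k\}.$$
We have $N\ge1$ because $d\le2sk$, and (4.1) reads $nN^{k-1}\rho_k^2=1$. Under both priors, use the error density
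$$f=\varphi\pm c\,\lambda b^\beta\zeta_k((\cdot-e)/b).$$
For small $c$, it satisfies (A₃) and $f\ge\varphi/2$. Choose the sign so that $|F^{(k)}(0)|\ge c\lambda b^{\beta-k}$. Since $\zeta_k^{(k+1)}=0$ on $[-2,2]$, we also have $|F^{(k+1)}|\le C$ on $[-b,b]$.

Let $\mathsf B$ be binomial with parameters $k$ and $1/2$. For $j=0,1$, let $\nu_j$ be the equal mixture of a point mass at zero and the law of $\mathsf B/k$ given $\mathsf B\equiv j\pmod2$. The signed measure $\nu=\nu_1-\nu_0$ is a nonzero multiple of a $k$th finite difference. It annihilates polynomials of degree less than $k$, but not $\theta^k$.

The $j$th prior draws the coefficients of (6.3) independently from $\nu_j$. Taylor's formula gives
$$\delta\ge c\,a^k\lambda b^{\beta-k}-Ca^{k+1}.$$
As $\lambda b^{\beta-k}=\min\{b^{\beta-k},N^{(k-1)/2}b^{-1/2}\}\ge1$, it follows that $\sqrt{nb}\,\delta\ge c\min\{1,\Lambda_k\}$.

It remains to compare the two mixtures. For $1\le l\le k$,
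$$\sup_{|u|\le1}\int\frac{f^{(l)}(y-u)^2}{f(y)}\,dy\le C\big(1+\lambda^2b^{2\beta+1-2l}\big)\le CN^{l-1}.\tag{6.6}$$
Indeed, the inequality $\lambda^2b^{2\beta+1-2l}\le N^{l-1}$ is clear at $l=1$ and follows from $\lambda\le1/\Lambda_k$ at $l=k$. It holds in between because both sides are log-linear in $l$.

Define
$$\Gamma(u,u')=\int\frac{f(y-u)f(y-u')}{f(y)}\,dy-1,\qquad G(\theta,\theta')=N\int\Gamma(a\theta w(z),a\theta'w(z))\,dz .$$
For $1\le i,j\le k$, the Cauchy–Schwarz inequality and (6.6) give
$$|\partial_\theta^i\partial_{\theta'}^jG|\le C(a\sqrt N)^{i+j}\quad\text{on }[0,1]^2.\tag{6.7}$$
This bound also holds when $i$ or $j$ is zero, since $G$ vanishes on both axes and $a\sqrt N\le1$.

Given the design, both mixtures factor over the cubes and agree outside them. In each cube, the atom of $\nu_0$ makes its mixture density at least $\frac12\prod f(y_i)$. The chi-square divergence in one cube, averaged over the design, is therefore at most
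$$2\iint\Big(1+\frac Gn\Big)^nd\nu\,d\nu\le C\sup_{[0,1]^2}\Big|\partial_\theta^k\partial_{\theta'}^k\Big(1+\frac Gn\Big)^n\Big|\le C(Na^2)^k .$$
The first inequality is Taylor's formula in each variable. The second follows from the chain rule and (6.7), because every term contains derivatives of $G$ of total order $2k$.

Summing over the cubes bounds the Kullback–Leibler divergence between the mixtures by
$$Ch^{-d}(Na^2)^k=C\alpha^{2k}\,nN^{k-1}\rho_k^2=C\alpha^{2k}.$$
For small $\alpha$, Pinsker's inequality and (6.5) give $\mathcal D_n(b)\ge c\min\{1,\Lambda_k\}$. The five steps together prove (4.2). ∎

### Proof of Theorem 4.2: the upper bound

First let $\mathcal X_0=\mathcal X$. We may assume $r\le b\le1$, since $\|\cdot\|_*\le1$. The difference $T_J-\widetilde f$ is a convex combination of two averages. It suffices to treat one of them, the average $\overline U$ of $U_i=\widehat\psi(\widehat\varepsilon_i)-\psi(\varepsilon_i)$ over an evaluation half. Write $\mathbb E'$ and $\operatorname{Var}'$ for moments given the training half, and $\|\Delta\|_p$ for the norm in $L^p(g)$. Take $M\ge2J+2$ large enough for Lemma 6.5.

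By (2.1), $c_k(t\mu_1,t^2\mu_2,\dots)=t^kc_k(\mu)$. Consequently, for two vectors $x,x'$ whose $l$th coordinates are bounded by $b^l$,
$$|c_k(x)-c_k(x')|\le C\sum_{l=1}^kb^{k-l}|x_l-x_l'|.\tag{6.8}$$
Apply this with $x=\overline\mu$ and $x'=0$, and use Lemma 6.3. We get
$$nb\operatorname{Var}'(\overline U)\le C\Big(\frac{\|\Delta\|_2^2}{b^2}+\sum_{l=1}^J\frac{\widehat\mu_l^2}{b^{2l}}\Big).$$
By Lemmas 6.4 and 6.5 and $\rho_l\le r^l$, the expectation of the right side is at most $Cr^2/b^2$.

For the conditional mean, put $G_k=\int F^{(k)}(\Delta)\,g$, so that
$$\mathbb E'\overline U=\sum_{k=0}^Jc_k(\overline\mu)G_k-F(0).$$
Expand $F^{(k)}$ at zero to order $J-k$. The identity (2.1) and the bound $|c_k(\mu)|\le C\|\Delta\|_{J+1}^k$ give
$$\Big|\sum_{k=0}^Jc_k(\mu)G_k-F(0)\Big|\le C\|F^{(J+1)}\|_\infty\|\Delta\|_{J+1}^{J+1}.$$

The event $\|\Delta\|_{J+1}\le b$ fails with probability at most $C(r/b)^{J+1}\le Cr^2/b^2$. On this event, $|\mu_l|\le b^l$ and $|\overline\mu_l-\mu_l|\le|\widehat\mu_l-\mu_l|$. Lemma 6.3 and (6.8) then give
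$$|\mathbb E'\overline U|\le C\sum_{l=1}^Jb^{-(l-\beta)_+}|\widehat\mu_l-\mu_l|+Cb^{-(J+1-\beta)_+}\|\Delta\|_{J+1}^{J+1}.$$
Taking second moments and using Lemmas 6.4 and 6.5 proves (4.3).

For general $\mathcal X_0$, condition on the indicators $\mathbf 1(X_i\in\mathcal X_0)$. After rescaling $\mathcal X_0$ to the unit cube, the retained observations satisfy the same assumptions with another $L$. Their number is at least $cn$, except with exponentially small probability. The preceding bound thus applies with different constants. ∎

### Proof of Theorem 4.3

If $b=O(r)$, all the orders claimed equal one, by (4.2). It therefore suffices to consider $b\ge r$ and, in part 1, $\tau<s/(2s+d)$. In that part, choose $J$ such that $(r/b)^{J+1}=O(n^{-1/2})$. The last term of (4.3) and $\sup_{k>J}\Lambda_k$ are then $O(\sqrt b)$, which proves the claim.

For part 2, only the upper bound remains, and the worst case is $\beta=2$. Put $D=2d/s$, so that $r=n^{-2/(D+4)}$. For $k\ge2$, direct calculation gives
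$$\Lambda_k=\Big(\frac{n^{-\tau_k}}b\Big)^{k-5/2},\qquad\tau_k=\frac{(k-1)(4k-D)}{(2k-5)((D+4)k-D)}.\tag{6.9}$$
With $A=D^2-6D-24$, this exponent can also be written as
$$\tau_k=\frac2{D+4}+\frac{24-A(k-1)}{(D+4)(2k-5)((D+4)k-D)}.\tag{6.10}$$

In case (a), take $J=1$. The last term of (4.3) is $\sqrt{nb^5}\,(r/b)^2=O(r/b)$.

Now suppose $D\le8$. Then $\Lambda_2\le\sqrt b$. Also $\tau_3=(12-D)/(D+6)\ge8/(3(D+4))$, so
$$\Lambda_3\le r^{2/3}b^{-1/2}=(\sqrt b)^{1/3}(r/b)^{2/3}\le\sqrt b+r/b .$$
Since $A<0$, (6.10) gives $\Lambda_k\le(r/b)^{k-5/2}\le r/b$ for $k\ge4$. This proves case (c).

In case (b), take $J=3$. The last term of (4.3) is $\sqrt{nr^5}\,(r/b)^{3/2}$, which is at most $r/b$ because $d\le3s$. ∎

### Proof of Theorem 4.4

When $\tau<2/(D+4)$, only finitely many $\Lambda_k$ matter, as shown above. By (6.9), $\mathcal D_n(b)\to0$ is therefore equivalent to
$$\frac{D-8}{D+8}<\tau<\frac2{D+4}\qquad\text{and}\qquad\tau<\tau_k\ \text{ for all }k\ge3 .$$

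If $D\le8$, the conditions involving $\tau_k$ are redundant by (6.10).

If $D=9$, then
$$\tau_k=\frac2{13}-\frac{3(k-9)}{13(2k-5)(13k-9)}.$$
For $t=k-9>0$, we have $(2k-5)(13k-9)/t=26t+385+1404/t$. Its minimum over the positive integers is at $t=7$. Hence $\min_{k\ge3}\tau_k=\tau_{16}=275/1791$.

If $D\ge10$, then $A\ge16$, and
$$\frac{A(k-1)-24}{2k-5}=\frac A2+\frac{3A/2-24}{2k-5}$$
is positive and nonincreasing for $k\ge3$. By (6.10), $\tau_k$ increases to $2/(D+4)$. The admissible interval is thus
$$\frac{D-8}{D+8}<\tau<\frac{12-D}{D+6}.$$
It equals $(1/9,1/8)$ at $D=10$. It is nonempty exactly when $D^2-3D-72<0$, that is, when $D<3(1+\sqrt{33})/2$.

Finally, $r$ and all the $\rho_k$ are nondecreasing in $D$. Every $\tau\in(1/9,1/8)$ is therefore admissible when $D<10$. ∎

## Appendix A: Proofs of the intermediate results

### Proof of Lemma 6.1

Write the Hoeffding decomposition $W=\sum_{A\subseteq\{1,\dots,n\}}w_{|A|}(z_A)$, so that $\mathbb E|W|^2=\sum_k\binom nk\|w_k\|^2$. A given set of $j$ indices is contained in a fraction $p_j=\binom{n-1}j/\binom{2n}j\le2^{-j}$ of the sets $I$. Therefore
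$$\overline W(z)-P\overline W=\sum_{k=1}^np_{k-1}\sum_{A\subset\{1,\dots,2n\},\,|A|=k-1}w_k(z,Z_A).$$
The terms are orthogonal, so the expected squared norm equals
$$\sum_{k=1}^np_{k-1}\binom{n-1}{k-1}\|w_k\|^2=\frac1n\sum_{k=1}^nk\,p_{k-1}\binom nk\|w_k\|^2 .$$
The result follows from $k2^{1-k}\le1$. ∎

### Proof of Lemma 6.2

We have $|\chi|\le|K|$ and, for small $\kappa$, $|\int\chi|\ge1/2$. Let $\delta$ be the norm in the statement. Both translates vanish on a subset of $[-4,4]$ of measure at least four. Hence $|\gamma_0|\le\delta/2$, and
$$\|\chi-\gamma_1\chi(\cdot-v)\|_{L^2[-4,4]}\le3\delta .$$
If $|v|>2$, the supports are disjoint, so $3\delta\ge\|\chi\|_2\ge c$. If $|v|\le2$, integrate $\chi-\gamma_1\chi(\cdot-v)$ against $t-v-t_0$, where $t_0=\int t\chi/\int\chi$ is bounded. The integral equals $-v\int\chi$, so $|v|\le C\delta$. ∎

### Proof of Lemma 6.3

Let $p=\lceil\beta\rceil-1\ge1$. For $k\le p$, differentiate $f$ under the integral sign. For $k>p$, put $p$ derivatives on $f$ and the others on $K$. Since $\int K^{(k-p)}=0$,
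$$|F^{(k)}(u)|=b^{p-k}\Big|\int K^{(k-p)}(t)\{f^{(p)}(e+bt-u)-f^{(p)}(e-u)\}\,dt\Big|\le Cb^{\beta-k}.$$
The other bounds follow from $f\le L$, from $\|\psi(\cdot+u)-\psi\|_2\le|u|\,\|\psi'\|_2$, and from $\|\psi^{(k)}\|_2^2=b^{-2k-1}\|K^{(k)}\|_2^2$. ∎

### Proof of Lemma 6.4

For $j\ge0$, let $\Pi_j$ be the orthogonal projection of $L^2(\mathcal X)$ onto the functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}H$. Its kernel is bounded by $C2^{jd}H^{-d}$ and vanishes unless both arguments lie in the same cube. On each such cube, $|v-\Pi_jv|\le C(2^{-j}H)^s\|v\|_{C^s}$, with the norm taken on that cube.

The block averages of $\Pi_0(x,X_i)$ and $Y_i\Pi_0(x,X_i)$ estimate $g(x)$ and $m(x)g(x)$ with mean square error $O(H^{2s}+1/(nH^d))=O(r^2)$. Replace the first average by its maximum with $1/L$, and divide. This gives estimators of $1/g(x)$ and $m(x)$ with mean square error $O(r^2)$.

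Take the medians of these estimators over $2M+1$ blocks. The error of a median exceeds $tr$ with probability at most $Ct^{-2M-2}$, so its $M$th moment is $O(r^M)$. Finally, interpolate the medians on each base cube at a scaled copy of a fixed unisolvent set for polynomials of degree less than $s$. The interpolation operators are uniformly bounded, and they reproduce $m$ and $1/g$ up to $O(H^s)$. ∎

### Proof of Lemma 6.5

Condition on $\widehat m$ and $\widehat q$, and use fresh blocks. For $k=1$, the mean residual has the required accuracy. For $k\ge2$, consider the functions
$$v^{(1)}=\Delta g,\qquad v^{(2)}=\widehat q\,\Delta g,\qquad v^{(3)}=1-\widehat q\,g .$$

On a base cube, $\widehat m$ and $\widehat q$ differ from Taylor polynomials of $m$ and $1/g$ by $O(\xi H^s)$. By equivalence of norms on polynomials and scaling, their $C^s$ norms there are $O(\xi)$. Each of the three functions $v$ therefore satisfies $|v|\le C\xi^2r$ and $\|v\|_{C^s}\le C\xi^2$ on each base cube. With $\Phi_0=\Pi_0$ and $\Phi_j=\Pi_j-\Pi_{j-1}$, we get
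$$v=\sum_{j\ge0}\Phi_jv,\qquad|\Phi_jv|\le C\xi^2r\,2^{-js}.\tag{A.1}$$

An unbiased estimator of $\Phi_jv(x)$ is the block average of $\omega_i\Phi_j(x,X_i)$, with $\omega_i$ equal to $\widehat\varepsilon_i$, $\widehat q(X_i)\widehat\varepsilon_i$ or $-\widehat q(X_i)$ respectively. In the third case we add the known function $\Phi_j1$. In all cases $\mathbb E(\omega^2\mid X)\le C\xi(X)^4$, and so
$$\big|\mathbb E\,\omega^2\Phi_j(x,X)\Phi_j(x',X)\big|\le C\xi(x)^4\,2^{jd}H^{-d}.\tag{A.2}$$
The left side vanishes unless $x$ and $x'$ lie in the same dyadic cube of side $2^{-(j-1)_+}H$.

*Products.* Let $l\ge2$, and let $v_1,\dots,v_l$ be chosen among the three functions, with repetitions allowed. We estimate
$$\int v_1\cdots v_l=\sum_{\mathbf j}I_{\mathbf j},\qquad I_{\mathbf j}=\int\prod_{i=1}^l\Phi_{j_i}v_i .$$
Let $\widehat I_{\mathbf j}$ be the unbiased estimator obtained by estimating the $i$th factor on the $i$th fresh block. Put $\Xi^2=\int\xi^{4l}$. We claim that
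$$|I_{\mathbf j}|\le C\,\Xi\,r^l\,2^{-s\sum j_i},\qquad\operatorname{Var}\widehat I_{\mathbf j}\le C\,\Xi^2r^{2l}H^d\,2^{d(\sum j_i-\max j_i)}.\tag{A.3}$$

The first bound follows from (A.1). For the second, write each estimated factor as its mean plus a centered part, and expand. Consider the term in which the factors indexed by a nonempty set $A$ are centered. It is an average of $\asymp n^{|A|}$ orthogonal variables, and centering does not increase their second moments. Write each uncentered second moment as a double integral over $(x,x')$, and apply (A.1) and (A.2). The variance of the term is at most
$$C\,\Xi^2\,r^{2(l-|A|)}(nH^d)^{-|A|}\,H^d\,2^{d(\sum_Aj_i-\max_Aj_i)} .$$
Since $(nH^d)^{-1}\asymp r^2$ and $\sum_Aj_i-\max_Aj_i$ is nondecreasing in $A$, (A.3) follows.

Define the real number $j_*$ by $2^{-j_*}H=h_l$. By (4.1),
$$r^l2^{-slj_*}\asymp\rho_l,\qquad r^{2l}H^d2^{d(l-1)j_*}\asymp\rho_l^2 .$$
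For a multi-index $\mathbf j$ with mean $\bar j$, put $t=\max j_i-\bar j\ge0$ and $u=\bar j-t/l-j_*$. Then
$$\sum j_i=l(j_*+u)+t,\qquad\sum j_i-\max j_i=(l-1)(j_*+u)-t/l .$$

Our estimator is the sum of the $\widehat I_{\mathbf j}$ with $u\le0$. This sum is finite because $u\ge\bar j/l-j_*$. By (A.3), an omitted term is at most $C\,\Xi\rho_l2^{-s(lu+t)}$ in absolute value. A retained term has standard deviation at most $C\,\Xi\rho_l2^{-d((l-1)|u|+t/l)/2}$.

Since $\max_i|j_i-j_*|\le|u|+lt$, both bounds are at most $C\,\Xi\rho_l2^{-c\max_i|j_i-j_*|}$. These are summable over $\mathbf j$, uniformly in $j_*$. The conditional root mean square error for $\int v_1\cdots v_l$ is therefore at most $C\,\Xi\rho_l$.

*Moments.* Observe that
$$v^{(1)}(v^{(2)})^{k-1}=\Delta^kg\,(1-v^{(3)})^{k-1}.$$
Let $\pi$ be the Taylor polynomial at zero of $(1-z)^{1-k}$, of a fixed degree $M_0$ such that $r^{k+M_0+1}\le\rho_k$. The polynomial $1-(1-z)^{k-1}\pi(z)$ is divisible by $z^{M_0+1}$. Hence, for some fixed $M_1$,
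$$\Big|\mu_k-\int v^{(1)}(v^{(2)})^{k-1}\pi(v^{(3)})\Big|\le Cr^{k+M_0+1}\int\xi^{M_1}.$$
The integral on the left is a fixed linear combination of integrals of products of $l\ge k$ factors. Estimate each of them as above, and note that $\rho_l\le\rho_k$. Taking expectations and applying Lemma 6.4 with $M$ large enough completes the proof. ∎
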